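# Tensor Prediction, Fast Rates and Localized 3-XOR

Claude

*Autonomous unpublished manuscript*

## Abstract

Barak and Moitra gave a polynomial time algorithm that predicts a low rank $n\times n\times n$ tensor from $m$ random entries, under noise of average magnitude $\eta$. When the entries are scaled to be bounded, its error is $2\eta+\tilde O(\sqrt{n^{3/2}/m})$. For constant rank, and with no additional assumptions, we improve this to $2\eta+\tilde O(n^3/m^2+n/m)$. More precisely, we reach error $\eta+\epsilon$ in polynomial time, for arbitrary noise, from
$$m=\tilde O\left(\frac{((\eta+\epsilon)n)^{3/2}+(\eta+\epsilon)n}{\epsilon^2}\right)$$
observations.

We give an unconditional lower bound for the second term, and a lower bound for the first under a planted 3-XOR conjecture. In particular, the gap between efficient and inefficient prediction closes when $\eta+\epsilon\le 1/n$. Our algorithm repeatedly locates its own errors and solves a semidefinite program on each of a few boxes. The analysis rests on a version of Schur's test for low rank tensors.

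## 1 Introduction

Convex relaxations give two kinds of guarantees for recovering a low rank object from few measurements. The first kind promises exact or nearly exact recovery, but needs incoherent singular subspaces and benign noise. The second kind, which comes from statistical learning theory, tolerates arbitrary factors and adversarial noise. Its error typically decays only like $m^{-1/2}$ in the number $m$ of measurements.

For third order tensors, the basic guarantee of the second kind is due to Barak and Moitra [2]. Their error term is proportional to $\sqrt{n^{3/2}/m}$, and they gave evidence that efficient algorithms can do nothing useful with far fewer than $n^{3/2}$ observations. This identifies where efficient prediction begins. It leaves open how quickly the error can fall afterwards.

We show that, for constant rank, their error term can be raised to the *fourth power*, until it meets the information theoretic limit $n/m$. We also find its dependence on the noise, which enters with the exponent $3/4$.

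### 1.1 Tensor Prediction

Let $M$ be an unknown $n_1\times n_2\times n_3$ tensor, and put $N=n_1n_2n_3$ and $n=\max(n_1,n_2,n_3)$. We see $m$ of its entries, sampled uniformly without replacement. The error of a hypothesis $X$ is
$$\operatorname{err}(X)=\frac1N\sum_{i,j,k}|X_{ijk}-M_{ijk}|.$$
We compete with a tensor $T$ of rank at most $r$ whose entries lie in $[-B,B]$. We write $\eta=\operatorname{err}(T)$ and assume nothing else about the noise $M-T$.

The model of [2], in its asymmetric form, has $n_1=n_2=n_3=n$ and
$$T=\sum_{\ell=1}^r x_\ell\otimes y_\ell\otimes z_\ell,\tag{$*$}$$
where the factors are unit vectors with entries at most $C/\sqrt n$ in absolute value. It is a special case of ours, with $B=C^3r/n^{3/2}$. Under a bound on the largest entry of the noise, the main theorem of [2] gives, with high probability,
$$\operatorname{err}(X)\le 2\eta+\tilde O\Big(B\sqrt{n^{3/2}/m}\Big).\tag{1}$$

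Throughout, $\delta$ is the failure probability and $\Lambda=c_0\ln(2N/\delta)$ for a large absolute constant $c_0$. The notation $\tilde O$ hides powers of $\Lambda$.

### 1.2 Our Results

#### 1.2.1 Upper Bounds

**Theorem 1.1 (Main theorem).** *Let*
$$\tau=\frac{r^5\Lambda^{14}\sqrt N}{m},\qquad \zeta=\frac{r^4\Lambda^{12}\,n}{m}.$$
*There is a randomized polynomial time algorithm that is given $r$, $B$, $\delta$ and the observations, and whose output satisfies, with probability at least $1-\delta$,*
$$\operatorname{err}(X)\le \eta+O\Big(B^{1/4}\eta^{3/4}\sqrt\tau+\sqrt{B\eta\zeta}+B\tau^2+B\zeta\Big).$$

The algorithm does not need to know $\eta$. Two consequences are easier to read.

**Corollary 1.2.** *Let $n_1=n_2=n_3=n$. With probability at least $1-\delta$:*

*(a) We have*
$$\operatorname{err}(X)\le 2\eta+\tilde O\Big(B\Big(\frac{r^{10}n^3}{m^2}+\frac{r^4n}{m}\Big)\Big).$$

*(b) If $B=1$, then to obtain $\operatorname{err}(X)\le\eta+\epsilon$ it suffices to take*
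$$m=\tilde O\Big(\frac{r^5((\eta+\epsilon)n)^{3/2}+r^4(\eta+\epsilon)n}{\epsilon^2}\Big).$$

For example, take constant rank and $B=1$, and ignore logarithms. At $m=n^2$ the additive error is $n^{-1/4}$ in (1) and $n^{-1}$ in part (a). To reach error $2\eta+\epsilon$, the bound (1) uses $n^{3/2}/\epsilon^2$ observations, while ours uses $n^{3/2}/\sqrt\epsilon+n/\epsilon$.

Our dependence on the rank is worse than in (1). Up to logarithms, part (a) is the stronger bound whenever $m\ge r^{20/3}n^{3/2}$. In the remaining range, one of our subroutines already recovers (1).

**Proposition 1.3.** *Let $T$ have the form $(*)$ with arbitrary unit factors. In polynomial time one can achieve, with probability at least $1-\delta$,*
$$\operatorname{err}(X)\le\eta+O\Big(r\sqrt{\Lambda/(mn^{3/2})}\Big).$$
*If the entries of $T$ lie in $[-B,B]$, a single algorithm achieves both the bound of Theorem 1.1 and this bound plus $O(B\sqrt{\Lambda/m})$.*

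#### 1.2.2 Lower Bounds

Call an instance *simple* if $n_1=n_2=n_3=n$, $T$ has rank one, and the entries of $T$ and $M$ lie in $\{0,\pm1\}$. Such a $T$ is an average of eight rank one sign tensors. After scaling, it therefore has the form $(*)$ with $r=8$ and $C=1$.

In the next two theorems, $n$ is large and $n^{3/2}\le m\le n^{9/4}$. The upper limit makes the benefit of copying the observed noise negligible.

**Theorem 1.4.** *For every $\eta\in[0,1]$ and every algorithm, efficient or not, there is a simple instance with $\operatorname{err}(T)\le\eta$ on which*
$$\mathbb E\operatorname{err}(X)\ge\operatorname{err}(T)+\Omega\big(\sqrt{\eta n/m}+n/m\big).$$

**Theorem 1.5.** *Assume Conjecture 7.1 on planted noisy 3-XOR, and fix constants $c>0$ and $A\ge1$. No polynomial time algorithm has either of the following guarantees for all large $n$.*

*(a) For a given $\eta=\eta(n)\in[n^3/m^2,1]$, on all simple instances with $\operatorname{err}(T)\le\eta$,*
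$$\mathbb E\operatorname{err}(X)\le\operatorname{err}(T)+n^{-c}\,\eta^{3/4}\sqrt{n^{3/2}/m}.$$

*(b) On all simple instances, $\mathbb E\operatorname{err}(X)\le A\operatorname{err}(T)+n^{-c}\,n^3/m^2$.*

Thus, for constant rank, each of the four terms in Theorem 1.1 has a corresponding lower bound.

### 1.3 How Large Is the Gap?

For constant rank, the computational and statistical terms in Corollary 1.2(b) differ by the factor $\sqrt{(\eta+\epsilon)n}$. At constant error this is the gap of $\sqrt n$ identified in [2]. The gap shrinks as the target error decreases. When $\eta\le1/n$ and $n^2\le m\le n^{9/4}$, Theorem 1.4 shows that our algorithm is optimal among *all* algorithms, up to logarithmic factors.

### 1.4 Further Related Work

The closest earlier improvement of (1) is due to Foster and Risteski [8]. They obtain excess square loss $\tilde O(r^2n^{3/2}/m)$ against orthogonal tensors. For constant rank this implies absolute error $\tilde O(\sqrt{n^{3/2}/m})$ in the noiseless case. The logarithmic factors in the underlying XOR refutation bounds have been removed [7, 19], which does not change the exponent in (1). Montanari and Sun [17] gave faster spectral algorithms under additional assumptions.

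Exact completion is known for incoherent tensors with orthogonal [18], random [13] or robustly independent [15] factors. Optimal rates are known for incoherent, well conditioned tensors with independent noise [4, 21]. These results do not cover the model $(*)$. The span of flat factors can contain sparse vectors, and those are responsible for the terms $n^3/m^2$ and $n/m$. Reductions from sparse noisy equations to tensor completion also appear in [1].

Our proof borrows several ideas.

- Section 4 adapts the Cauchy–Schwarz and Rademacher argument of [2], which builds on [6].
- The rounding in Section 5 is the halving scheme of Chierichetti et al. [5]. A loss of $\tilde O(\sqrt r)$ for $\ell_1$ subset selection is due to Mahankali and Woodruff [16]. We include a proof because we also need bounded coefficients.
- Kelner et al. [12] alternate error reduction with rank reduction, and treat heavy rows separately, in matrix completion.
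- Obtaining fast rates as a fixed point of a localized bound follows [3].

The new step is the localization by slice masses in Lemmas 5.1, 5.2 and 6.1, which produces the exponent $3/4$.

## 2 Connections Between Error Rates and Small 3-XOR Instances

This section is informal. Take $B=1$ and constant rank, and place a noisy 3-XOR instance in a $t\times t\times t$ corner of an otherwise zero tensor. The corner has relative volume $v=(t/n)^3$ and receives about $vm$ observations. If the equations have bias $\gamma$, efficient algorithms are believed to need $vm\gamma^2\ge t^{3/2}$. Just below this threshold they lose
$$v\gamma\approx v^{3/4}\sqrt{n^{3/2}/m}.$$
Setting $v\approx\eta$ gives the first term of Theorem 1.1. Setting $\gamma$ to a constant gives $v\approx n^3/m^2$.

To match this, an algorithm must pay only for the dimensions of the corner, without being told where it is. Suppose we have a low rank hypothesis $Y$ with error $\epsilon$. The observations reveal roughly how much of $|M-Y|$ lies in each slice. Grouping slices of similar mass cuts the tensor into a few boxes. Boxes made of heavy slices are small, and so are cheap to learn. On boxes made of light slices, a good correction to $Y$ has small norm. These two effects balance, and every box contributes at most about $\epsilon^{3/4}\sqrt{n^{3/2}/m}+\sqrt{\epsilon n/m}$. We then restore low rank and repeat.

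## 3 Norms, Width and Sampling

For tensors, $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise norms. For matrices, $\|\cdot\|$ is the spectral norm. A *slice* in direction $s$ is the set of positions with a given $s$th index. A *box* is a product of three index sets. We write $\Delta_F$ for the restriction of $\Delta$ to a slice or box $F$, and $\Delta_i$ for the matrix $(\Delta_{ijk})_{j,k}$.

**Definition 3.1.** A tensor has *width* at most $R$ if it lies in $\mathbb R^{n_1}\otimes V_2\otimes V_3$ for subspaces $V_2,V_3$ of dimension at most $R$.

Equivalently, in each of directions 2 and 3, its slices span a space of dimension at most $R$. Width is subadditive and is at most the rank. It does not increase when we restrict to a box or set a slice to zero.

For a matrix $W$ indexed by pairs $(j,k)$, its partial transpose is $W^\Gamma_{(j,k),(j',k')}=W_{(j,k'),(j',k)}$. This operation preserves traces and inner products.

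**Definition 3.2.** Let $\mathcal K$ be the set of tensors $\Delta$, viewed as $n_1\times n_2n_3$ matrices, for which there are $U,W$ with
$$\begin{pmatrix}U&\Delta\\ \Delta^{T}&W\end{pmatrix}\succeq0,\qquad \operatorname{tr}U\le1,\qquad\operatorname{tr}W\le1,\qquad W^\Gamma\succeq0.$$

This set is convex and symmetric, and we can optimize over it by semidefinite programming. We ignore the solver's error, which can be made smaller than any inverse polynomial.

**Claim 3.3.** *Every $\Delta\in\mathcal K$ has $\|\Delta\|_F\le1$. The set $\mathcal K$ contains $x\otimes y\otimes z$ for all unit vectors $x,y,z$. A tensor $\Delta$ of width at most $R$ lies in $R\|\Delta\|_F\,\mathcal K$.*

*Proof.* For the first statement, sum the inequalities $\Delta_{ijk}^2\le U_{ii}W_{(j,k),(j,k)}$. For the second, take $U=xx^T$ and $W=yy^T\otimes zz^T=W^\Gamma$. For the third, expand $\Delta=\sum_{a,a'}x_{aa'}\otimes y_a\otimes z_{a'}$ in orthonormal bases of $V_2$ and $V_3$. Cauchy–Schwarz gives $\sum\|x_{aa'}\|_2\le R\|\Delta\|_F$. ∎

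**Sampling.** A *$p$-sample* contains each position independently with probability $p$. Our observations can simulate independent samples of this kind whose expected sizes sum to at most $m/2$. To do so, first draw the sets of positions. Their union has size at most $m$, except with probability $e^{-m/6}$. Then map the union into the observed positions by a uniformly random injection. By permutation invariance, the images have the required joint distribution.

**Clipping.** Let $\bar M$ be $M$ clipped entrywise to $[-B,B]$. If $\|X\|_\infty\le B$, then
$$\|X-M\|_1=\|X-\bar M\|_1+\|\bar M-M\|_1 .$$
So replacing $M$ by $\bar M$ preserves $\operatorname{err}(X)-\operatorname{err}(T)$ and does not increase $\eta$. After this replacement, clipping a hypothesis never increases its error.

## 4 Rademacher Complexity in a Box

The boxes we construct can be very unbalanced, so we need a bound with the right dependence on all three sides. In this section, $n_1,n_2,n_3,N,n$ refer to any one box, and $\Lambda$ is any number at least $\max(2,\ln 2N)$.

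For a random scalar or matrix $Y$, write $\|Y\|_{(\Lambda)}=(\mathbb E\|Y\|^\Lambda)^{1/\Lambda}$. Let $Z$ have independent entries, each a uniform sign with probability $p$ and zero otherwise. Let $Z'$ be an independent copy. We use three standard facts.

**Matrix Bernstein** ([20, Theorem 1.6], with the tail integrated). Let $A_l$ be independent mean zero $d_1\times d_2$ matrices, where $d_1+d_2\le e^\Lambda$. Suppose that $\|A_l\|\le h$, and that $\sum\mathbb EA_lA_l^T$ and $\sum\mathbb EA_l^TA_l$ have norm at most $\sigma^2$. Then $\|\sum A_l\|_{(\Lambda)}=O(\sigma\sqrt\Lambda+h\Lambda)$.

**Decoupling** ([9, Theorem 8.11]). For fixed matrices $A_{\omega\omega'}$,
$$\Big\|\sum_{\omega\ne\omega'}Z_\omega Z_{\omega'}A_{\omega\omega'}\Big\|_{(\Lambda)}\le4\Big\|\sum_{\omega,\omega'}Z_\omega Z'_{\omega'}A_{\omega\omega'}\Big\|_{(\Lambda)}.$$

**Symmetrization and contraction** ([14, Lemma 6.3 and Theorem 4.12]). Let $\Omega$ be a $p$-sample, and let $\phi_\omega$ be 1-Lipschitz functions vanishing at zero. For every bounded set $\mathcal D$ of tensors,
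$$\Big\|\sup_{\Delta\in\mathcal D}\Big|\sum_\omega(1_{\omega\in\Omega}-p)\phi_\omega(\Delta_\omega)\Big|\Big\|_{(\Lambda)}\le4\Big\|\sup_{\Delta\in\mathcal D}|\langle Z,\Delta\rangle|\Big\|_{(\Lambda)}.$$

**Lemma 4.1.** *Let $s=p(\sqrt N+n)$ and suppose $s\ge\Lambda$. Then $\|\sup_{\Delta\in\mathcal K}|\langle Z,\Delta\rangle|\|_{(\Lambda)}=O(\sqrt{\Lambda s})$.*

*Proof.* Let $z_i$ be $Z_i$ written as a vector, and let $U,W$ witness that $\Delta\in\mathcal K$. Positive semidefiniteness and Cauchy–Schwarz give
$$\langle Z,\Delta\rangle^2\le\Big(\sum_i\sqrt{U_{ii}\,z_i^TWz_i}\Big)^2\le\Big\langle\sum_iz_iz_i^T,W\Big\rangle .$$
Let $G$ be the off-diagonal part of $\sum_i z_iz_i^T$. Both $W$ and $W^\Gamma$ are positive semidefinite with trace at most one. Hence
$$\langle Z,\Delta\rangle^2\le\max_{j,k}\sum_iZ_{ijk}^2+\|G^\Gamma\|.\tag{2}$$
Matrix Bernstein, applied to diagonal matrices, bounds the $(\Lambda)$-norm of the first term by $pn_1+O(\sqrt{\Lambda pn_1}+\Lambda)=O(s)$.

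The decoupled version of $G^\Gamma$ has entry $\sum_iZ_{ijk'}Z'_{ij'k}$ in row $(j,k)$ and column $(j',k')$. Up to a relabeling of columns, it equals
$$\sum_iZ_i\otimes Z_i'^{T}=\sum_{i,j,k}Z_{ijk}\,(e_je_k^T)\otimes Z_i'^{T}.$$
Let $F_1$, $F_2$ and $F_3$ be the matrices formed by placing the $Z'_i$ along a block diagonal, side by side, and on top of one another, respectively. Conditionally on $Z'$, the displayed sum satisfies the hypotheses of matrix Bernstein with
$$h=\|F_1\|,\qquad\sigma^2=\max\big(pn_2\|F_2\|^2,\;pn_3\|F_3\|^2\big).$$
Three further applications of matrix Bernstein, together with $\Lambda\le s$, give
$$\|F_1\|_{(\Lambda)}=O(\sqrt{\Lambda pn}+\Lambda)=O(s),$$
and, for $a=2,3$,
$$\sqrt{pn_a}\,\|F_a\|_{(\Lambda)}=O\Big(\sqrt{pn_a}\big(\sqrt{\Lambda p(N/n_a+n_a)}+\Lambda\big)\Big)=O(\sqrt\Lambda\,s).$$
Therefore $\|G^\Gamma\|_{(\Lambda)}=O(\Lambda s)$. Taking square roots in (2) finishes the proof. ∎

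**Theorem 4.2.** *Let $D$ be any tensor, $\rho>0$, and $\Omega$ a $p$-sample. Let $\hat\Delta$ minimize $\sum_{\omega\in\Omega}|\Delta_\omega-D_\omega|$ over $\rho\mathcal K$. With probability at least $1-e^{-\Lambda}$,*
$$\|\hat\Delta-D\|_1\le\min_{\Delta\in\rho\mathcal K}\|\Delta-D\|_1+O\Big(\rho\sqrt{\Lambda(\sqrt N+n)/p}\Big).$$

*Proof.* With $s$ as above, the claimed error term is $O(\rho\sqrt{\Lambda s}/p)$. If $s<\Lambda$, any two members of $\rho\mathcal K$ are within $\ell_1$ distance $2\rho\sqrt N\le2\rho s/p\le 2\rho\sqrt{\Lambda s}/p$, and we are done.

Otherwise, apply symmetrization and contraction with $\phi_\omega(x)=|x-D_\omega|-|D_\omega|$. By Lemma 4.1 and Markov's inequality, with probability at least $1-e^{-\Lambda}$,
$$\sup_{\Delta\in\rho\mathcal K}\Big|\frac1p\sum_{\omega\in\Omega}\phi_\omega(\Delta_\omega)-\sum_\omega\phi_\omega(\Delta_\omega)\Big|=O(\rho\sqrt{\Lambda s}/p).$$
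The empirical minimizer loses at most twice this amount. ∎

## 5 Slices, Pruning and Rounding

Schur's test bounds the spectral norm of a matrix by its row and column sums. We need the following analogue for tensors of small width.

**Lemma 5.1.** *Let $\Delta$ have width at most $R$ and $\|\Delta\|_\infty\le b$. Suppose that each slice in direction $s$ has $\ell_1$ norm at most $\alpha_s$, for $s=1,2,3$. Then*
$$\|\Delta\|_F^2\le3R\sqrt{b\,\alpha_1\alpha_2\alpha_3}.$$

*Proof.* Let $g$ and $g'$ be independent standard Gaussian vectors in $V_2$ and $V_3$. The variable $\xi_i=g^T\Delta_ig'$ satisfies
$$\mathbb E\xi_i^2=\|\Delta_i\|_F^2,\qquad \mathbb E\xi_i^4=3\,\mathbb E\|\Delta_ig'\|_2^4\le9\|\Delta_i\|_F^4 .$$
Hölder's inequality then gives $\mathbb E|\xi_i|\ge\|\Delta_i\|_F/3$. On the other hand, by Cauchy–Schwarz,
$$\sum_i|\xi_i|\le\Big(\sum_{i,j,k}|\Delta_{ijk}|g_j^2\Big)^{1/2}\Big(\sum_{i,j,k}|\Delta_{ijk}|g_k'^2\Big)^{1/2}\le\sqrt{\alpha_2\alpha_3}\,\|g\|_2\|g'\|_2 .$$
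Taking expectations, $\sum_i\|\Delta_i\|_F\le3R\sqrt{\alpha_2\alpha_3}$. Multiplying by $\max_i\|\Delta_i\|_F\le\sqrt{b\alpha_1}$ proves the lemma. ∎

The $R\times R\times R$ diagonal tensor shows that this is tight up to the factor 3.

We would like to apply the lemma to $T-Y$, where $Y$ is our current hypothesis. However, we can only estimate the slice masses of $M-Y$. The next lemma shows that these are enough.

**Lemma 5.2 (Pruning).** *Let $D$ and $\Delta^0$ be tensors. Setting some slices of $\Delta^0$ to zero yields a tensor $\Delta$ such that $\|\Delta-D\|_1\le\|\Delta^0-D\|_1$, and $\|\Delta_F\|_1\le2\|D_F\|_1$ for every slice $F$ in every direction.*

*Proof.* Start with $\Delta=\Delta^0$. If some slice has $\|\Delta_F\|_1>2\|D_F\|_1$, then $\|\Delta_F-D_F\|_1>\|D_F\|_1$. Setting that slice to zero therefore decreases $\|\Delta-D\|_1$. No slice is chosen twice, so the process stops. ∎

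The solution of a semidefinite program need not have small width. We restore small width by a step that uses no observations.

**Lemma 5.3 (Rounding).** *Given $r$ and a tensor $X$ with $\|X\|_\infty\le1$, we can compute in randomized polynomial time a tensor $Y$ of width at most $16r\log_2(2n)$ with $\|Y\|_\infty\le16r$. For any fixed $T$ of width at most $r$, except with probability $2\log_2(2n)e^{-\Lambda}$,*
$$\|Y-T\|_1=O(r\Lambda^2)\,\|X-T\|_1 .$$

*Proof.* Let $x_j$ and $t_j$ be the slices of $X$ and $T$ in direction 2, and put $d_j=\|x_j-t_j\|_1$. We maintain a set $J$ of untreated indices, initially $[n_2]$.

In one *trial*, draw $j_1,\dots,j_q$ independently and uniformly from $J$, where $q=16r-1$. For every $j\in J$, solve the linear program
$$c_j=\min\Big\{\Big\|x_j-\sum_{l=1}^q\lambda_lx_{j_l}\Big\|_1:\ \|\lambda\|_1\le4\sqrt r\Big\}.$$
The *score* of the trial is the $\lceil|J|/2\rceil$th smallest of the $c_j$. A *stage* runs $\lceil2\Lambda\rceil$ trials and keeps one of least score. It replaces the $\lceil|J|/2\rceil$ cheapest slices by their approximations and removes their indices from $J$. There are at most $\log_2(2n)$ stages.

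Let $\bar d$ be the mean of $d_j$ over $J$. We claim that a trial has score at most $40\sqrt r\,\bar d$ with probability at least $1/2$.

Draw one more independent index $j_0$ from $J$. Let $\Pi$ be the $16r\times16r$ orthogonal projection onto the row space of the matrix with columns $t_{j_0},\dots,t_{j_q}$. Then $t_{j_0}=\sum_{l\ge0}\Pi_{l0}t_{j_l}$ and $\operatorname{tr}\Pi\le r$. By exchangeability $\mathbb E\Pi_{00}\le1/16$, so $\Pi_{00}\le1/2$ except with probability $1/8$.

When $\Pi_{00}\le1/2$, put $\lambda_l=\Pi_{l0}/(1-\Pi_{00})$ for $l\ge1$, so that $t_{j_0}=\sum_{l\ge1}\lambda_lt_{j_l}$. The identity
$$\sum_{l\ge1}\Pi_{l0}^2=\Pi_{00}(1-\Pi_{00})\tag{3}$$
gives $\|\lambda\|_2\le1$. Hence $\lambda$ is feasible, and
$$c_{j_0}\le H:=d_{j_0}+2\sum_{l\ge1}|\Pi_{l0}|\,d_{j_l}.$$
Exchanging $j_0$ and $j_l$ leaves $\Pi_{l0}$ unchanged, so $\mathbb E|\Pi_{l0}|d_{j_l}=\mathbb E|\Pi_{l0}|d_{j_0}$. By (3), we always have $\sum_{l\ge1}|\Pi_{l0}|\le2\sqrt r$. Thus $\mathbb EH\le5\sqrt r\,\bar d$, and $H\le40\sqrt r\,\bar d$ except with probability $1/8$.

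The expected fraction of $j\in J$ with $c_j>40\sqrt r\,\bar d$ is therefore at most $1/4$. The claim follows from Markov's inequality.

Consequently, except with probability $e^{-\Lambda}$, a stage changes the tensor by at most $40\sqrt r\,\bar d\,|J|\le40\sqrt r\|X-T\|_1$ in $\ell_1$. The tensor $X'$ obtained after all stages then satisfies
$$\|X'-T\|_1=O(\sqrt r\Lambda)\|X-T\|_1 .$$
Moreover $\|X'\|_\infty\le4\sqrt r$, and its slices in direction 2 span a space of dimension at most $16r\log_2(2n)$.

Now apply the same procedure to $X'$ in direction 3, and call the result $Y$. The error bound and the entry bound are multiplied by the same factors again. Every vector $Y_{i,\cdot,k}$ is a linear combination of vectors $X'_{i,\cdot,k'}$, so the dimension bound in direction 2 is preserved. ∎

## 6 Refinement, and Putting It All Together

By scaling and clipping, assume that $B=1$ and $\|M\|_\infty\le1$. We may also assume $\zeta\le1$, since otherwise $X=0$ satisfies Theorem 1.1. In particular $m\ge6\Lambda$. Set
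$$L=\lceil\log_2N\rceil+1,\qquad p=\frac{m}{4LN},\qquad R=r+16r\log_2(2n),\qquad b=17r.$$
Except with probability $e^{-\Lambda}$, we can simulate $2L$ independent $p$-samples.

The algorithm starts from $X=0$ and performs the following round $L$ times. Each round uses two fresh samples $\Omega$ and $\Omega'$.

1. **Round.** Apply Lemma 5.3 to $X$ to obtain $Y$. Let $D=M-Y$, so that $\|D\|_\infty\le b$.

2. **Weigh.** For every slice $F$, let its weight $u_F$ be the least power of two that is at least
$$\frac2p\Big(\sum_{\omega\in F\cap\Omega}|D_\omega|+b\Lambda\Big).$$
Let $S$ be the sum of all the weights, over all three directions.

3. **Partition.** In each direction, group together the indices of equal weight. Products of groups partition the tensor into boxes. For a box $Q$ with weights $\alpha_1,\alpha_2,\alpha_3$, set
$$\rho_Q=R\cdot\min\Big(9R\sqrt{b\alpha_1\alpha_2\alpha_3},\ 2bS\Big)^{1/2}.$$

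4. **Correct.** In each box $Q$, solve the program of Theorem 4.2 for $D_Q$, with radius $\rho_Q$ and sample $\Omega'\cap Q$. Assemble the solutions into a tensor $\hat\Delta$. The new hypothesis $X^+$ is $Y+\hat\Delta$ clipped to $[-1,1]$.

**Lemma 6.1.** *Fix the input $X$ of a round, and let $\epsilon=\operatorname{err}(X)+\eta+\zeta$. Except with probability $O(N)e^{-\Lambda}$,*
$$\operatorname{err}(X^+)\le\eta+O\big(\epsilon^{3/4}\sqrt\tau+\sqrt{\epsilon\zeta}\big).$$

*Proof.* We first bound the weights. Since $\|X-T\|_1\le\epsilon N$, Lemma 5.3 gives
$$\|D\|_1\le\|Y-T\|_1+\eta N=O(r\Lambda^2\epsilon N).$$
By the Chernoff bound, a sum of independent variables in $[0,b]$ with mean $\mu$ lies between $\mu/2-b\Lambda$ and $2\mu+2b\Lambda$, except with probability $2e^{-\Lambda}$. So we may assume that every slice satisfies
$$\|D_F\|_1\le u_F\le8\|D_F\|_1+12b\Lambda/p .$$
Summing over slices, and using $1/p=O(\Lambda N/m)$ and $n/m\le\zeta\le\epsilon$, we get
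$$S=O(r\Lambda^2\epsilon N).\tag{4}$$
All weights are powers of two between $2b\Lambda/p$ and $4b(N+\Lambda)/p$. Hence there are $O(\Lambda^3)$ boxes. There are also at most $N$ of them.

Next we exhibit a good feasible solution. Apply Lemma 5.2 to $D$ and $\Delta^0=T-Y$. The resulting tensor $\Delta$ has width at most $R$ and entries at most $b$ in absolute value. It satisfies
$$\|\Delta-D\|_1\le\|T-M\|_1=\eta N,\qquad\|\Delta_F\|_1\le2u_F\ \text{ for all slices }F.$$
Let $Q$ be a box with weights $\alpha_1,\alpha_2,\alpha_3$. Lemma 5.1 gives $\|\Delta_Q\|_F^2\le3R\sqrt{8b\alpha_1\alpha_2\alpha_3}$. We also have $\|\Delta_Q\|_F^2\le b\|\Delta\|_1\le2bS$. By Claim 3.3, $\Delta_Q$ is feasible for the program solved in $Q$.

The boxes and radii are independent of $\Omega'$. We can thus apply Theorem 4.2 in every box and sum, obtaining
$$\|X^+-M\|_1\le\|\hat\Delta-D\|_1\le\eta N+O\big(\sqrt{\Lambda/p}\big)\sum_Q\rho_Q\big(|Q|^{1/4}+\sqrt n\big).\tag{5}$$

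At most $S/\alpha$ slices have weight $\alpha$, so $|Q|\le S^3/(\alpha_1\alpha_2\alpha_3)$. The weights now cancel:
$$\rho_Q|Q|^{1/4}\le3R^{3/2}(b\alpha_1\alpha_2\alpha_3)^{1/4}\Big(\frac{S^3}{\alpha_1\alpha_2\alpha_3}\Big)^{1/4}=3R^{3/2}b^{1/4}S^{3/4}.$$
For the other term in (5) we use $\rho_Q\sqrt n\le R\sqrt{2bSn}$.

Finally, substitute (4), $R=O(r\Lambda)$, $b=17r$ and $\sqrt{\Lambda/p}=O(\Lambda\sqrt{N/m})$. Summing over the $O(\Lambda^3)$ boxes and dividing by $N$ gives
$$\operatorname{err}(X^+)\le\eta+O\Big(r^{5/2}\Lambda^7\epsilon^{3/4}\sqrt{\sqrt N/m}+r^2\Lambda^6\sqrt{\epsilon n/m}\Big),$$
which is the claimed bound. ∎

### Proofs of Theorem 1.1, Corollary 1.2 and Proposition 1.3

*Proof of Theorem 1.1.* Each round takes polynomial time. For large $c_0$, with probability at least $1-\delta$, the simulation succeeds and Lemma 6.1 holds in all rounds.

Let $\epsilon_t$ be the value of $\operatorname{err}(X)+\eta+\zeta$ after $t$ rounds. By Lemma 6.1 and the weighted AM–GM inequality,
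$$\epsilon_{t+1}\le2\eta+\zeta+O\big(\epsilon_t^{3/4}\sqrt\tau+\sqrt{\epsilon_t\zeta}\big)\le\frac{\epsilon_t}2+O(\eta+\tau^2+\zeta).$$
We have $\epsilon_0\le1+\eta+\zeta$ and $2^{-(L-1)}\le1/N\le\zeta$. Therefore $\epsilon_{L-1}=O(\eta+\tau^2+\zeta)$. Applying Lemma 6.1 to the last round gives
$$\operatorname{err}(X)\le\eta+O\big(\eta^{3/4}\sqrt\tau+\tau^2+\zeta^{3/4}\sqrt\tau+\sqrt{\eta\zeta}+\tau\sqrt\zeta+\zeta\big).$$
Both $\zeta^{3/4}\sqrt\tau$ and $\tau\sqrt\zeta$ are at most $\tau^2+\zeta$. Undoing the scaling completes the proof. ∎

*Proof of Corollary 1.2.* For (a), AM–GM bounds the two mixed terms of Theorem 1.1, including their constants, by $\eta+O(B\tau^2+B\zeta)$. For (b), the stated sample size makes $\tau\le c\,\epsilon^2/(\eta+\epsilon)^{3/2}$ and $\zeta\le c\,\epsilon^2/(\eta+\epsilon)$ for a small constant $c$. Each of the four terms is then $O(\sqrt c\,\epsilon)$. ∎

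*Proof of Proposition 1.3.* By Claim 3.3, $T\in r\mathcal K$. If $m<6\Lambda$, then $X=0$ satisfies all the stated bounds. Otherwise the first statement is Theorem 4.2 with $D=M$, $\rho=r$ and $p=m/(2N)$.

For the second statement, clip $M$ to $[-B,B]$. Run both algorithms with their sampling rates divided by three, and clip their outputs. Return the output with smaller error on a fresh sample of rate $m/(6N)$.

Let the two true errors be $e\le e'$. The entrywise differences between the two losses are at most $2B$ in absolute value, and their squares sum to at most $4BNe'$. By Bernstein's inequality, except with probability $e^{-\Lambda}$, we select the worse output only if $e'-e=O(\sqrt{B\Lambda e'/m}+B\Lambda/m)$. This implies
$$e'-e=O\big(\sqrt{B\Lambda e/m}+B\Lambda/m\big).$$
Since $e\le2B$, the loss from the selection is $O(B\sqrt{\Lambda/m})$. Since $\Lambda/m\le\zeta$ and $e$ obeys the bound of Theorem 1.1, the loss is also absorbed into that bound. ∎

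## 7 Lower Bounds

In this section $p=m/n^3\le n^{-3/4}$. Both constructions choose a random rank one tensor $T$ with entries in $\{0,\pm1\}$. They then set $M_\omega=T_\omega\xi_\omega$, where the $\xi_\omega$ are independent signs of mean $\gamma$. If the support of $T$ has relative volume $v$, then
$$\operatorname{err}(T)\le2v,\qquad\mathbb E\operatorname{err}(T)=v(1-\gamma).\tag{6}$$
We may assume $\|X\|_\infty\le1$, so that $|X_\omega-M_\omega|=1-X_\omega M_\omega$ on the support. It suffices to prove each lower bound on average over the instance.

*Proof of Theorem 1.4.* Put $\theta=\max(\eta/2,\,n/(4m))$ and $\gamma=\sqrt{n/(4m\theta)}\le1$. Let $T=x\otimes y\otimes y$, where $x$ is a uniform sign vector and $y$ is the indicator of a fixed set of $\lfloor n\sqrt\theta\rfloor$ indices. Then $\theta/4\le v\le\theta$. Either $\gamma=1$ or $\theta=\eta/2$, and in both cases $\operatorname{err}(T)\le\eta$.

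Let $k_i$ count the observed positions in the support whose first index is $i$. Then $\mathbb Ek_i\le m\theta/n$. Let $\hat x_i$ be the conditional mean of $x_i$ given the observations.

Given the observed positions, $\mathbb E|\hat x_i|$ is the total variation distance between $k_i$ independent signs of mean $\gamma$ and $k_i$ independent signs of mean $-\gamma$. Their Hellinger affinity is $(1-\gamma^2)^{k_i/2}$. The distance is therefore at most $\sqrt{1-(1-\gamma^2)^{k_i}}\le\gamma\sqrt{k_i}$. Averaging over the positions, $\mathbb E|\hat x_i|\le1/2$.

At an unobserved position in the support with first index $i$, the conditional expected loss is at least $1-\gamma|\hat x_i|$. Hence $\mathbb E\operatorname{err}(X)\ge v(1-p-\gamma/2)$. Since $\gamma=\Omega(n^{-5/8})$, we have $p=o(\gamma)$. By (6), the expected excess error is $\Omega(v\gamma)=\Omega(\sqrt{\theta n/m})$, as claimed. ∎

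The computational lower bound uses the following assumption. For constant $\gamma$ it is a planted counterpart of the conjecture in [2]. For $k=t^3$ it is the sign version of the conjectured threshold for tensor PCA. See [10, 11] for evidence in these two regimes.

**Conjecture 7.1.** Let $x,y,z\in\{\pm1\}^t$ be uniform. Reveal $k$ distinct uniformly random entries of $x\otimes y\otimes z$, each multiplied by an independent sign of mean $\gamma\ge 0$. Fix $c>0$ and a randomized polynomial size circuit family whose output is a tensor $X$ with $\|X\|_\infty\le1$. For all large $t$, if $\gamma\le1-c$ and $k\gamma^2\le t^{3/2-c}$, then $\mathbb E\langle X,x\otimes y\otimes z\rangle\le t^3/2$.

*Proof of Theorem 1.5.* We may assume $c\le1/2$. Let $T$ equal $x\otimes y\otimes z$ on a fixed $t\times t\times t$ box and zero elsewhere, so that $v=(t/n)^3$. In both parts we will have $t=n^{\Omega(1)}$ and $pt^3\to\infty$.

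The number of observations in the box is hypergeometric with mean $pt^3$. By Chebyshev's inequality it is at most $k=\lceil2pt^3\rceil$ with probability $1-o(1)$. Given an instance of Conjecture 7.1, we can therefore simulate the observations up to total variation distance $o(1)$. We draw this number, use that many of the revealed entries, and fill in random positions outside the box with zeros.

Whenever the conjecture applies, an efficient predictor thus has $\mathbb E\langle X,T\rangle\le\frac23t^3$. The noise at an unobserved position is independent of $X$ and $T$, so
$$\mathbb E[X_\omega M_\omega]\le\gamma\,\mathbb E[X_\omega T_\omega]+2p .$$
Summing over the box gives
$$\mathbb E\operatorname{err}(X)\ge v\big(1-\tfrac23\gamma-2p\big).\tag{7}$$

For (a), take $t=\lfloor n(\eta/2)^{1/3}\rfloor=\Omega(\sqrt n)$ and $\gamma=n^{-c/2}(pt^{3/2})^{-1/2}$. Then $\operatorname{err}(T)\le\eta$. The quantity $pt^{3/2}=\Theta(m\sqrt\eta/n^{3/2})$ lies between $\Omega(1)$ and $n^{3/4}$. Hence $\gamma=o(1)$, $p=o(\gamma)$ and $k\gamma^2=O(n^{-c}t^{3/2})$, and the conjecture applies. By (6) and (7), the expected excess error is
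$$\Omega(v\gamma)=\Omega\Big(n^{-c/2}\eta^{3/4}\sqrt{n^{3/2}/m}\Big),$$
which contradicts guarantee (a).

For (b), take $\gamma=1-1/(10A)$ and $t=\lfloor n^{-c/4}p^{-2/3}\rfloor$. Then $k=\Theta(n^{-3c/8}t^{3/2})$, and the conjecture applies. By (6) and (7),
$$\mathbb E[\operatorname{err}(X)-A\operatorname{err}(T)]\ge v/5=\Omega(n^{-3c/4}\,n^3/m^2),$$
which contradicts guarantee (b). ∎

## Conclusions

For constant rank, the error of efficient tensor prediction falls much faster past the $n^{3/2}$ threshold than the global Rademacher bound suggests. The remaining obstruction is a hard 3-XOR instance confined to a small box.

Two questions are left open. First, we do not expect the factor $r^5$ to be optimal, and our faster rate does not reach overcomplete tensors. Can it be reduced to $r$, at least for moderate rank? Second, Theorem 1.5(b) uses noise of order $v$. It rules out improving the term $n^3/m^2$ in any guarantee of the form $O(\eta)$ plus an additive error, but it does not show that this term is needed when $\eta=0$.

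## A Extensions to Higher Order Tensors

Let $T$ have order $d\ge3$, side $n$, rank at most $r$ and entries in $[-B,B]$. Merge its modes into three groups of at most $\lceil d/3\rceil$ modes each. This does not increase the rank, and it changes neither the error nor the distribution of the observations.

Theorem 1.1 then applies with $n^d$ entries and longest side at most $n^{\lceil d/3\rceil}$. As in Corollary 1.2(a), we obtain in time polynomial in $n^d$ a hypothesis satisfying, with probability at least $1-\delta$,
$$\operatorname{err}(X)\le2\eta+\tilde O\Big(B\Big(\frac{r^{10}n^d}{m^2}+\frac{r^4n^{\lceil d/3\rceil}}{m}\Big)\Big).$$
The corresponding error term in [2] is $\tilde O\big(B\sqrt{n^{d/2}/m}\big)$. We do not claim that the second term above is optimal for $d>3$.
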